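\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcounter{remark}[section]
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}
\newenvironment{remark}{\par\medskip\noindent\refstepcounter{remark}{\bf Remark \theremark}\ }{\par\medskip}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\ti}{\mathbf{t}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\Law}{\mathcal{L}}

\begin{document}

\title{How Many Regenerative Processes with Dependent Cycles Can Be Asymptotically Independent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large a system of regenerative processes can be and still be close to product form in total variation, when the $n$th cycles of the processes are conditionally i.i.d.\ given the $n$th term of an i.i.d.\ environment. We assume that the cycle length has a bounded density and a finite variance, and that the environment has a bounded likelihood ratio and affects the stationary distribution. Suppose that each process is inspected once, $m_k$ of them during $[k^2,(k+1)^2)$, and that the earliest inspection time tends to infinity. Then product form emerges if and only if $\sum_k m_k^2/k^2\to0$. Thus the threshold is $t^{1/2}$ processes when all are inspected at time $t$, and $t^{3/4}$ for the best choice of times up to $t$. Infinitely many processes, inspected at the times $i^\gamma t$, are asymptotically independent exactly when $\gamma>4/3$. We apply the result to vacation queues, status updating and clearing processes.
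\end{abstract}

\bigskip
\noindent{\bf Keywords:} Regenerative processes, dependent cycles, product form, growing dimension.

\noindent{\bf AMS Subject Classification (MSC2020):} Primary 60K05; Secondary 60K25, 60K37, 60G30.

\section{Introduction}
Three models, adapted from Jacobovic and Kella \cite{jk}, will introduce our question. Each consists of regenerative processes whose $n$th cycles depend on one another. It is proved in \cite{jk} that a fixed number of such processes, with nonarithmetic cycle lengths of finite means $\mu_i$ and inspected at times $v_i(t)\to\infty$, are asymptotically independent when the ratios of the rescaled times $v_i(t)/\mu_i$ stay away from one. We ask how many processes this product form can describe at once. Section~\ref{sec:main} gives a necessary and sufficient condition for cycles that are coupled through a common environment (Theorem~\ref{thm:main}). Section~\ref{sec:models} returns to the models. Our reference for regenerative processes is \cite{a03}.

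In the three models, $\xi_1,\xi_2,\ldots$ are i.i.d.\ and take finitely many values, each with positive probability. We call positive random variables $\{U^i_n|\,i,n\ge1\}$ {\em modulated} if, given the $\xi$'s, they are independent and $U^i_n$ has a distribution determined by $\xi_n$ alone. These finitely many distributions are required to have bounded densities and finite variances, and not to be all the same.

\subsection{Queues with correlated vacations}\label{sec:queues}
Take $m$ stable M/G/1 queues with independent and identically distributed inputs, whose service times have a finite variance. The workload of queue $i$ starts from $U^i_1$ and jumps to $U^i_{n+1}$ when it reaches zero for the $n$th time, as in \cite{kw91}. The vacation lengths $U^i_n$ are modulated. How fast may $m$ grow with $t$ if the $m$ workloads at time $t$ are to be close, in total variation, to independent stationary ones?

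\subsection{Status updates with different rates}\label{sec:updates}
Source $i$, for $1\le i\le m$, sends updates with interarrival times $\mu_iT^i_n$, where the $T^i_n$ are modulated with mean one and $\mu_i\in[1,2]$. At time $t$ we record the age of the latest update of every source. For fixed $m$ and distinct $\mu_i$, these ages are asymptotically independent by \cite{jk}. If we are free to choose the $\mu_i$, how many sources can be accommodated?

\subsection{Infinitely many clearing processes}\label{sec:clearing}
Infinitely many stores are fed by independent copies of a nonzero subordinator. Store $i$ is emptied after successive periods $T^i_1,T^i_2,\ldots$, which are modulated, and it is inspected at time $i^\gamma t$, where $\gamma>0$. By \cite{jk}, each finite set of the observed contents is asymptotically independent. For which $\gamma$ is this true of the whole sequence, in total variation?

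\subsection{Related work}
The closest result is that of \cite{jk}, and we know of no earlier work on this dependence structure with a growing number of processes. For mean field particle systems the analogous question concerns the size of chaos; see, e.g., \cite{bz99,pps17,l23}. Related questions are studied for permutation mixtures in \cite{hn24} and for collision times of planar random walks in \cite{liu26}.

Several of our tools come from elsewhere. Lacker \cite{l23} obtains sharp entropy bounds by combining the chain rule with a transport inequality. The passage from a sub-Gaussian estimate to a bound in terms of entropy or mutual information is as in \cite{bg99,xr17}. Martingale expansions in the environment, with fluctuations governed by the exponent $1/4$, are familiar for random walks in space-time random environments \cite{brs06}.

\section{The main result}\label{sec:main}
A {\em cycle} is a pair $\kappa=(x_\kappa(\cdot),T(\kappa))$, consisting of a c\`adl\`ag path in a Polish space and a positive length. Let $\xi=(\xi_n)_{n\ge1}$ be i.i.d.\ in a standard Borel space, and let $Q_z$ be a probability kernel from that space to the space of cycles. Given $\xi$, the cycles
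\[
\kappa^i_n=(X^i_n(\cdot),T^i_n),\qquad i,n\ge1,
\]
are independent and $\kappa^i_n$ has distribution $Q_{\xi_n}$. The vectors $(\kappa^1_n,\kappa^2_n,\ldots)$ are therefore i.i.d.\ in $n$, as in \cite{jk}. By de Finetti's theorem, every exchangeable distribution of such an infinite vector arises in this way. Put
\[
S^i_n=\sum_{j=1}^nT^i_j,\qquad N^i(t)=\sup\{n|\,S^i_n\le t\},\qquad
X_i(t)=X^i_{N^i(t)+1}\big(t-S^i_{N^i(t)}\big).
\]
Let $Q=EQ_{\xi_1}$ and $\mu(z)=\int T\,dQ_z$. The stationary distribution of a regenerative process with cycle distribution $Q_z$ is
\[
\pi_z(B)=\frac1{\mu(z)}\int\int_0^{T(\kappa)}1_B(x_\kappa(s))\,ds\,Q_z(d\kappa).
\]
Let $\pi$ be defined in the same way from $Q$. Our assumptions are as follows.
\begin{description}
\item{(i)} Under $Q$, the length $T$ has a bounded density, mean one and a finite variance.
\item{(ii)} $Q_z(d\kappa)=L(z,\kappa)Q(d\kappa)$, where $L$ is measurable and bounded by a constant $K$.
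\item{(iii)} $P(\pi_{\xi_1}\ne\pi)>0$.
\end{description}
Assumption (ii) always holds for an environment with finitely many values. Assumption (iii) says that the environment has an effect on what is observed. The mean in (i) fixes the unit of time. Different means are covered by rescaling: inspecting $X_i(\cdot/\mu_i)$ at time $v_i(t)$ amounts to inspecting $X_i(\cdot)$ at time $v_i(t)/\mu_i$.

Let $\ti=(t_i)$ be a finite or infinite sequence of times in $[1,\infty)$, and write
\[
I_k=\{i|\,k^2\le t_i<(k+1)^2\},\qquad m_k=|I_k|,\qquad t_*=\inf_it_i,
\]
\begin{equation}
\Lambda(\ti)=\sum_{k\ge1}\frac{m_k^2}{k^2}\,.
\end{equation}
We compare the distribution of $(X_i(t_i))_i$ with that of independent variables with distribution $\pi$. Let $d(\ti)\in[0,1]$ be the total variation distance between the two, and let $h(\ti)$ be their Hellinger distance, normalized by $h^2=\int(\sqrt p-\sqrt q)^2$. Recall that $h^2/2\le d\le h$, and that $h^2$ is at most the relative entropy $D(\cdot\|\cdot)$. The letters $c,C$ denote positive constants which may change from line to line. They depend on the model but never on $\ti$ or on the realization of $\xi$.

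\begin{theorem}\label{thm:main}
Assume (i) and (ii).
\begin{description}
\item{(a)} For every $\ti$, $\ h^2(\ti)\le C\Lambda(\ti)$.
\end{description}
Assume also (iii).
\begin{description}
\item{(b)} For every $\ti$, $\ h^2(\ti)\ge c\min\{1,\Lambda(\ti)\}-Ct_*^{-1/2}$.
\item{(c)} For each $\epsilon>0$ there is $A<\infty$ such that $d(\ti)\ge1-\epsilon$ whenever $t_*\ge A$ and $\Lambda(\ti)>A$.
\end{description}
In particular, under (i)--(iii), if $\ti$ varies in such a way that $t_*\to\infty$, then $d(\ti)\to0$ if and only if $\Lambda(\ti)\to0$.
\end{theorem}

The following heuristic, which is not used below, explains $\Lambda$. Two processes inspected in the $k$th block are in cycles with the same index with probability of order $1/k$. Avoiding all such coincidences requires $\sum_k m_k(m_k-1)/k$ to be small. The theorem shows that many coincidences are harmless, and that it is the squares of these probabilities which should be added.

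For an infinite $\ti$, each of $d$, $h$ and $\Lambda$ is the supremum of its values over finite subfamilies. Hence we prove the theorem for finite $\ti$. We write $\Lambda=\Lambda(\ti)$ and $a_k=m_k/k$, so that $\Lambda=\sum_ka_k^2$.

\subsection{An expansion in the environment}
Let $P^\xi,E^\xi$ denote conditioning on $\xi$, and let $\FF_n=\sigma(\xi_1,\ldots,\xi_n)$. We drop the index $i$ when only one process is involved. Let $F$ and $F_z$ be the distributions of $T$ under $Q$ and $Q_z$, with tails $\bar F$ and $\bar F_z$. By (i) and (ii), the densities and the second moments of the $F_z$ are uniformly bounded. In particular $c\le\mu(z)\le C$.

Let $u_n$ be the density of $S_n$ under $P^\xi$, and let $b_n=E^\xi S_n$. Both are $\FF_n$-measurable. For $n\ge2$ we use the continuous version of $u_n$.

\begin{lemma}\label{lem:density}
For every environment, all $n\ge2$ and all real $x,x'$,
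\begin{align}
u_n(x)&\le\frac{C\sqrt n}{n+(x-b_n)^2}\,,\label{eq:u1}\\
|u_n(x)-u_n(x')|&\le\frac{C(1+|x-x'|)}{n}\,,\label{eq:u2}\\
\sum_{j\ge2}u_j(x)&\le C\,.\label{eq:u3}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi_z$ be the characteristic function of $F_z$. Then $1-|\phi_z(\theta)|^2=E(1-\cos\theta Y)$, where $Y$ is the difference of two independent variables with distribution $F_z$. The density of $Y$ is at most $C$, and $P(|Y|\le A)\ge1/2$ for some $A$ that does not depend on $z$. For $\theta\ne0$, the set of $y\in[-A,A]$ with $1-\cos\theta y\le\epsilon\min\{1,\theta^2\}$ has Lebesgue measure at most $C\sqrt\epsilon$. For a small fixed $\epsilon$ it thus has probability at most $1/4$, and so
\[
|\phi_z(\theta)|\le\exp(-c\min\{1,\theta^2\}).
\]
Also $\int|\phi_z|^2\le C$, by Plancherel's theorem. Hence the characteristic function of $u_n$ has modulus at most $e^{-cn\theta^2}$ on $[-1,1]$, and its modulus has integral at most $Ce^{-cn}$ outside $[-1,1]$. Fourier inversion gives (\ref{eq:u2}) and $\|u_n\|_\infty\le Cn^{-1/2}$. The last bound is also true for $n=1$.

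Split $S_n$ into sums of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. If these add up to $x$, then one of them is at least $|x-b_n|/2$ away from its conditional mean. Use Chebyshev's inequality for that one and the density bound for the other. This gives $u_n(x)\le C\sqrt n/(x-b_n)^2$, and (\ref{eq:u1}) follows.

Finally, choose $l\ge0$ such that $b_l$ is closest to $x$. Then $|x-b_j|\ge|b_j-b_l|/2\ge c|j-l|$. By (\ref{eq:u1}), the terms of (\ref{eq:u3}) with $|j-l|\ge j/2$ are at most $Cj^{-3/2}$. The others have $2l/3<j<2l$, and their sum is at most $C\sum_{v\in\mathbb Z}\sqrt l/(l+v^2)\le C$.
\end{proof}

Let $U=\sum_{n\ge0}F^{*n}$ be the renewal measure, and let $R$ be $U$ minus Lebesgue measure on $[0,\infty)$. Under (i), $R$ has finite total variation. This is classical (cf.\ \cite{s66}), and a short verification is as follows. The function $q(x)=\int_x^\infty\bar F$ is integrable on $[0,\infty)$. With hats denoting Laplace transforms and $f$ the density of $F$,
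\[
\widehat R(\theta)=\frac1{1-\widehat f(\theta)}-\frac1\theta
=\frac{1-\widehat{\bar F}(\theta)+\widehat q(\theta)}{1-\widehat f(\theta)+\widehat{\bar F}(\theta)}\,.
\]
The last denominator is $1$ at $\theta=0$ and is $(1-\widehat f(\theta))(1+\theta)/\theta$ elsewhere, so it has no zero with $\operatorname{Re}\theta\ge0$. The Paley--Wiener theorem \cite[Chapter 2]{gls90} states that if $w\in L^1(0,\infty)$ and $1+\widehat w$ has no such zero, then $1/(1+\widehat w)=1+\widehat{w_1}$ for some $w_1\in L^1(0,\infty)$. Thus $R$ is a convolution of two finite signed measures.

\begin{lemma}\label{lem:expansion}
There are signed measures $\rho_{z,\kappa}$ and a finite measure $\rho$ on $[0,\infty)$ such that
\[
|\rho_{z,\kappa}|\le\rho,\qquad E\rho_{\xi_1,\kappa}=0,\qquad
\rho_{z,\kappa}([0,\infty))=L(z,\kappa)-\mu(z),
\]
and such that, for all $r\ge2$ and all real $x$,
\begin{equation}\label{eq:expansion}
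\sum_{n\ge r}u_n(x)L(\xi_{n+1},\kappa)
=P^\xi(S_r\le x)+u_r*R(x)+\sum_{n\ge r}u_n*\rho_{\xi_{n+1},\kappa}(x).
\end{equation}
\end{lemma}

\begin{proof}
After changing $L$ on a $Q$-null set of cycles, we have $EL(\xi_1,\kappa)=1$ for all $\kappa$. Define
\begin{align*}
\rho_{z,\kappa}&=L(z,\kappa)\delta_0+(F_z-\delta_0)*U\\
&=L(z,\kappa)\delta_0+(F_z-\delta_0)*R-\bar F_z(x)\,dx.
\end{align*}
The first expression has mean zero because $U=\delta_0+F*U$. The second gives the total mass, and shows that we may take $\rho=K\delta_0+(KF+\delta_0)*|R|+K\bar F(x)\,dx$. Now
\[
u_n*\rho_{\xi_{n+1},\kappa}=u_nL(\xi_{n+1},\kappa)+u_{n+1}*U-u_n*U.
\]
Sum over $n\ge r$. The series in (\ref{eq:expansion}) converge absolutely by (\ref{eq:u3}), and $u_n*U(x)\le\|u_n\|_\infty U([0,x])\to0$. Since $u_r*U(x)=P^\xi(S_r\le x)+u_r*R(x)$, we obtain (\ref{eq:expansion}).
\end{proof}

The variable $X(t)$ is a function of
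\[
Z(t)=\big(t-S_{N(t)},\kappa_{N(t)+1}\big),
\]
namely the function $(s,\kappa)\mapsto x_\kappa(s)$. This function maps the probability measure
\[
\Pi(ds,d\kappa)=1_{\{0\le s<T(\kappa)\}}\,ds\,Q(d\kappa)
\]
to $\pi$. Given $t$ and $r\ge2$, let $\tilde Z$ equal $Z(t)$ when $S_r\le t$, and an independent sample from $\Pi$ otherwise. On $\{N(t)=n\}$, the $P^\xi$-density of $Z(t)$ with respect to $\Pi$ is $u_n(t-s)L(\xi_{n+1},\kappa)$. So, by (\ref{eq:expansion}), the $P^\xi$-density of $\tilde Z$ at $\omega=(s,\kappa)$ is
\begin{equation}\label{eq:density}
1+e(\omega)+M(\omega),
\end{equation}
where
\[
e(\omega)=u_r*R(t-s)-P^\xi(t-s<S_r\le t),\qquad
M(\omega)=\sum_{n\ge r}u_n*\rho_{\xi_{n+1},\kappa}(t-s).
\]
Here $e$ is $\FF_r$-measurable and
\begin{equation}\label{eq:e}
|e(\omega)|\le Cr^{-1/2}+P^\xi(S_r+s>t).
\end{equation}
The terms of $M(\omega)$ are martingale differences. By Lemma~\ref{lem:density}, each is at most $Cr^{-1/2}$ in absolute value, and their absolute values add up to at most $C$.

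Let $\beta$ have density $\bar F$, which is the $s$-marginal of $\Pi$, and be independent of everything else. Since $E\beta<\infty$, the inequalities of Chebyshev and Markov give, for $t>r$,
\begin{equation}\label{eq:cheb}
P(S_r+\beta>t)\le\frac{Cr}{(t-r)^2}+\frac C{t-r}\,.
\end{equation}
Consequently, for $t\ge1$ and the choice $r=r(t)=2+\lfloor t/4\rfloor$,
\begin{equation}\label{eq:basic}
P(S_r+\beta>t)\le\frac Ct,\qquad E\int e^2\,d\Pi\le\frac Ct,\qquad
E\int M^2\,d\Pi\le\frac C{\sqrt t}\,.
\end{equation}

\subsection{The upper bound}
Let $\tilde Z_i,e_i,M_i$ be the objects just defined, for process $i$ at time $t_i$ and with $r_i=r(t_i)$. We use independent auxiliary samples, so that the $\tilde Z_i$ are independent given $\xi$. Denote mutual information by $\II$ and distributions by $\Law$.

\begin{lemma}\label{lem:info}
Let $J$ be a set of indices such that $|J\cap I_k|\le ak$ for all $k$. For every $\omega$ and every random element $Y$ of a standard Borel space,
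\[
\sum_{i\in J}E\big(E[M_i(\omega)|\,Y]\big)^2\le Ca\,\II(\xi;Y).
\]
\end{lemma}

\begin{proof}
Fix $\omega=(s,\kappa)$ and put $p_{n,i}=1_{\{n\ge r_i\}}\,u_n*\rho(t_i-s)$. We claim that, for every environment,
\begin{equation}\label{eq:schur}
\sum_np_{n,i}\le C,\qquad\sum_{i\in J}p_{n,i}\le Ca.
\end{equation}
The first bound follows from (\ref{eq:u3}). For the second, fix $n$ and consider the times $t_i$ with $i\in J$ and $r_i\le n$. They are at most $4n$, so the blocks $[k^2,(k+1)^2)$ containing them have length at most $5\sqrt n$. Those of these blocks which meet a given interval of length $\sqrt n$ have total length at most $11\sqrt n$. The interval therefore contains at most $6a\sqrt n$ of the times. By (\ref{eq:u1}), the sum of $u_n(t_i-v)$ over these times is at most $Ca$, for every real $v$. Integration with respect to $\rho$ proves the claim.

Let $\mathbf M=(M_i(\omega))_{i\in J}$ and $\lambda\in\mathbb R^J$. Then $\langle\lambda,\mathbf M\rangle$ is a sum of martingale differences, the $n$th of which is bounded by the $\FF_n$-measurable variable $B_n=\sum_{i\in J}|\lambda_i|p_{n,i}$. By (\ref{eq:schur}) and the Cauchy--Schwarz inequality,
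\[
\sum_nB_n^2\le Ca\sum_n\sum_{i\in J}\lambda_i^2p_{n,i}\le Ca|\lambda|^2.
\]
Hoeffding's lemma, applied to one difference at a time, gives $E\exp(\langle\lambda,\mathbf M\rangle-\frac12\sum_nB_n^2)\le1$. Hence
\begin{equation}\label{eq:subg}
Ee^{\langle\lambda,\mathbf M\rangle}\le e^{Ca|\lambda|^2}.
\end{equation}
For any distribution $\nu$ of the environment, the variational inequality for relative entropy now gives
\[
\Big\langle\lambda,\int\mathbf M\,d\nu\Big\rangle\le D(\nu\|\Law(\xi))+Ca|\lambda|^2.
\]
Optimizing over $\lambda$, we get $|\int\mathbf M\,d\nu|^2\le 4CaD(\nu\|\Law(\xi))$. Take $\nu=\Law(\xi|\,Y)$ and average over $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We reveal the most crowded blocks first. Say that $i\in I_k$ has {\em level} $j\in\mathbb Z$ if $2^j\le a_k<2^{j+1}$, and renumber the processes as $1,\ldots,m$ in order of nonincreasing level. Let $J_j$ be the set of indices of level $j$, and let $Y_j$ consist of all the $\tilde Z_i$ of level at least $j$.

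For any fixed distribution $\nu$ we have $\II(\xi;Y_j)\le ED(\Law(Y_j|\,\xi)\|\nu)$. Take $\nu$ to be a power of $\Pi$. Using conditional independence, the bound of relative entropy by the $\chi^2$-divergence, and (\ref{eq:basic}), we find
\begin{equation}\label{eq:info}
\II(\xi;Y_j)\le\sum_{l\ge j}\sum_{i\in J_l}E\int(e_i+M_i)^2\,d\Pi\le C\sum_{k:\,a_k\ge2^j}a_k.
\end{equation}

Write $\tilde Z_{<i}=(\tilde Z_1,\ldots,\tilde Z_{i-1})$. By conditional independence and (\ref{eq:density}), the conditional density of $\tilde Z_i$ given $\tilde Z_{<i}$ is $1+E[e_i(\omega)+M_i(\omega)|\,\tilde Z_{<i}]$. If $i\in J_j$, then $\tilde Z_{<i}$ is a function of $Y_j$. The chain rule, Jensen's inequality and (\ref{eq:basic}) therefore give
\begin{align*}
D\big(\Law(\tilde Z_1,\ldots,\tilde Z_m)\,\big\|\,\Pi^{\otimes m}\big)
&\le\sum_i\int E\big(E[e_i(\omega)+M_i(\omega)|\,\tilde Z_{<i}]\big)^2\,\Pi(d\omega)\\
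&\le\sum_i\frac C{t_i}+2\sum_j\int\sum_{i\in J_j}E\big(E[M_i(\omega)|\,Y_j]\big)^2\,\Pi(d\omega).
\end{align*}
We have $\sum_i1/t_i\le\sum_km_k/k^2\le\Lambda$. By Lemma~\ref{lem:info} with $a=2^{j+1}$ and by (\ref{eq:info}), the last term is at most
\[
C\sum_j2^j\sum_{k:\,a_k\ge2^j}a_k=C\sum_ka_k\sum_{j:\,2^j\le a_k}2^j\le2C\Lambda.
\]
So the squared Hellinger distance between $\Law((\tilde Z_i)_i)$ and $\Pi^{\otimes m}$ is at most $C\Lambda$.

By (\ref{eq:basic}), the vectors $(\tilde Z_i)_i$ and $(Z_i(t_i))_i$ differ with probability at most $C\sum_i1/t_i\le C\Lambda$. Their squared Hellinger distance is thus also at most $C\Lambda$. Now use the triangle inequality, and pass from $Z_i(t_i)$ to its function $X_i(t_i)$.
\end{proof}

\subsection{The lower bounds}
The Borel sets of the state space are generated by a countable algebra. Thus (iii) provides a set $B$ with $P(\pi_{\xi_1}(B)\ne\pi(B))>0$. Put
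\[
g=1_B-\pi(B),\qquad y(z)=\mu(z)\big(\pi_z(B)-\pi(B)\big),\qquad H(t)=E^\xi g(X(t)).
\]
Then $|g|\le1$, and $y(\xi_1)$ is bounded, with mean zero and positive variance. Define signed measures
\[
\eta_z=\int g(x_\kappa(s))\,(\delta_s*\rho_{z,\kappa})\,\Pi(ds,d\kappa).
\]
By Lemma~\ref{lem:expansion}, $|\eta_z|$ is bounded by the finite measure $\eta=\rho*\Law(\beta)$, and $E\eta_{\xi_1}=0$. Since $\int g\,d\pi=0$, the total mass of $\eta_z$ is $y(z)$. Integrating $g(x_\kappa(s))$ against the density (\ref{eq:density}) gives, for any $r\ge2$,
\begin{equation}\label{eq:H}
H(t)=\varepsilon_r(t)+\sum_{n\ge r}u_n*\eta_{\xi_{n+1}}(t),
\end{equation}
where $\varepsilon_r(t)=E^\xi[g(X(t));S_r>t]+\int g(x_\kappa(s))e(\omega)\,\Pi(d\omega)$. This variable is $\FF_r$-measurable and, by (\ref{eq:e}),
\begin{equation}\label{eq:eps}
|\varepsilon_r(t)|\le Cr^{-1/2}+2P^\xi(S_r+\beta>t).
\end{equation}
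For every $k$ with $m_k\ge1$, put
\[
W_k=\frac{\sqrt k}{m_k}\sum_{i\in I_k}H(t_i).
\]
The next lemma says that the environment biases the processes of a block together, by an amount of order $k^{-1/2}$.

\begin{lemma}\label{lem:W}
We have $EH(t)^4\le C/t$ for $t\ge1$, and $EW_k^4\le C$. Moreover, for each $\epsilon>0$ there is $k_0(\epsilon)$, not depending on $\ti$, such that
\begin{equation}\label{eq:anti}
P(|W_k|\le\epsilon)\le C\epsilon\qquad\text{for }k\ge k_0(\epsilon),
\end{equation}
where $C$ does not depend on $\epsilon$.
\end{lemma}

\begin{proof}
First take $r=r(t)$. By (\ref{eq:basic}) and (\ref{eq:eps}), $E\varepsilon_r(t)^4\le C/t$. By Lemma~\ref{lem:density}, $\sum_{n\ge r}(u_n*\eta(t))^2\le Ct^{-1/2}$. As in (\ref{eq:subg}), the series in (\ref{eq:H}) is then sub-Gaussian with variance parameter $Ct^{-1/2}$. This proves $EH(t)^4\le C/t$, and Minkowski's inequality gives $EW_k^4\le C$.

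To prove (\ref{eq:anti}), we approximate $W_k$ by a sum of conditionally independent variables. Let $k$ be large, let $k^2\le t<(k+1)^2$, and now take
\[
\Delta=\lfloor k^{7/4}\rfloor,\qquad r=k^2-\Delta,\qquad r'=k^2+\Delta.
\]
By (\ref{eq:cheb}) and (\ref{eq:eps}), $E\varepsilon_r(t)^2\le Ck^{-3/2}$. The part of the series (\ref{eq:H}) with $n\ge r'$ equals $H(t)-E[H(t)|\,\FF_{r'}]$. Since $E^\xi[g(X(t));S_{r'}>t]$ is $\FF_{r'}$-measurable and differs from $H(t)$ by at most $P^\xi(S_{r'}\le t)$, the second moment of this part is at most $P(S_{r'}\le t)\le Ck^{-3/2}$.

For the remaining terms, consider the martingale differences
\[
D_j=u_{r+j}*\eta_{\xi_{r+j+1}}(t)-u_r(t-j)\,y(\xi_{r+j+1}),\qquad0\le j<2\Delta.
\]
By (\ref{eq:u1}) and (\ref{eq:u3}), $\sum_j|D_j|\le C$. Let $\Gamma=\max_{j\le2\Delta}|S_{r+j}-S_r-j|$. Doob's inequality gives $E\Gamma\le C\sqrt\Delta$. We have $u_{r+j}(x)=E^\xi u_r(x-S_{r+j}+S_r)$, and $\eta_z$ has total mass $y(z)$. Therefore (\ref{eq:u1}) and (\ref{eq:u2}) imply
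\[
\max_j|D_j|\le\frac Ck\int E^\xi\min\Big\{1,\frac{1+v+\Gamma}k\Big\}\,\eta(dv).
\]
By orthogonality, Jensen's inequality and dominated convergence,
\[
kE\Big(\sum_jD_j\Big)^2\le CkE\max_j|D_j|
\le C\int\min\Big\{1,\frac{1+v+C\sqrt\Delta}k\Big\}\,\eta(dv)\longrightarrow0.
\]
All these estimates are uniform in $t$ within the block. Averaging over $i\in I_k$, we see that $E(W_k-\tilde W_k)^2\to0$ as $k\to\infty$, uniformly in $\ti$, where
\[
\tilde W_k=\sqrt k\sum_{0\le j<2\Delta}q_j\,y(\xi_{r+j+1}),\qquad
q_j=\frac1{m_k}\sum_{i\in I_k}u_r(t_i-j).
\]
The $q_j$ are $\FF_r$-measurable and $0\le q_j\le C/k$.

It remains to bound $\sum_jq_j^2$ from below. By Chebyshev's inequality there is a constant $A$ such that $u_r$ gives mass at least $3/4$ to $[b_r-Ak,b_r+Ak]$. Let $G$ be the set of integers $j$ with $|j-(k^2-b_r)|\le(A+4)k$. For each $t$ in the block, the intervals $[t-j,t-j+1)$ with $j\in G$ cover $[b_r-Ak,b_r+Ak]$. By (\ref{eq:u2}), for large $k$,
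\[
\sum_{j\in G}u_r(t-j)\ge\frac34-\frac{C|G|}r\ge\frac12.
\]
The event $\{|b_r-r|\le\Delta/2\}$ belongs to $\FF_r$ and has probability at least $1-Ck^{-3/2}$. On it $G\subset[0,2\Delta)$, and hence
\[
\sum_{0\le j<2\Delta}q_j^2\ge\frac1{4|G|}\ge\frac ck.
\]
On this event, and given $\FF_r$, the variable $\tilde W_k$ is a sum of independent centered terms, each bounded by $Ck^{-1/2}$, with total variance at least $c$. The Berry--Esseen theorem gives $P(|\tilde W_k|\le2\epsilon)\le C\epsilon+Ck^{-1/2}$. Together with $E(W_k-\tilde W_k)^2\to0$, this proves (\ref{eq:anti}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Write $g_i=g(X_i(t_i))$ and $H_i=H(t_i)$. We distinguish the two distributions by the statistic
\[
V=\sum_k\frac1k\sum_{\substack{i,j\in I_k\\ i\ne j}}g_ig_j.
\]
Let $P_0,E_0$ refer to independent observations with distribution $\pi$. Then
\begin{equation}\label{eq:null}
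E_0V=0,\qquad E_0V^2\le2\Lambda.
\end{equation}
Under the true distribution, conditional independence gives
\[
E^\xi V=\sum_ka_k^2W_k^2-\sum_k\frac1k\sum_{i\in I_k}H_i^2.
\]
By Lemma~\ref{lem:W} and the Cauchy--Schwarz inequality, the $L^2$-norm of the last sum is at most $C\sum_ka_k/k\le C\Lambda^{1/2}t_*^{-1/4}$.

Put $\zeta_i=g_i-H_i$. Within block $k$,
\[
\sum_{i\ne j}(g_ig_j-H_iH_j)=2\sum_i\zeta_i\Big(\frac{m_kW_k}{\sqrt k}-H_i\Big)+\sum_{i\ne j}\zeta_i\zeta_j.
\]
Under $P^\xi$ the $\zeta_i$ are independent and centered, with variance at most one. Thus
\begin{equation}\label{eq:var}
E^\xi(V-E^\xi V)^2\le\sum_k\big(8a_k^3W_k^2+10a_k^2\big).
\end{equation}
Since $\sum_ka_k^3\le\Lambda^{3/2}$, we conclude that
\begin{equation}\label{eq:V}
V=\sum_ka_k^2W_k^2+V',\qquad|EV'|\le C\Lambda^{1/2}t_*^{-1/4},\qquad E(V')^2\le C(\Lambda+\Lambda^{3/2}).
\end{equation}

For (b), we may assume that $t_*$ and $\Lambda t_*^{1/2}$ both exceed a large constant. Otherwise the right hand side of (b) is nonpositive for a suitable $C$. Applying (\ref{eq:anti}) with a small fixed $\epsilon$ gives $EW_k^2\ge c$ for every occupied block. Hence (\ref{eq:V}) yields $EV\ge c\Lambda$. Also $EV^2\le C(\Lambda+\Lambda^2)$, because $EW_k^4\le C$. Writing $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ for the two densities and using the Cauchy--Schwarz inequality, we get
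\[
c\Lambda^2\le(EV-E_0V)^2\le2h^2(\ti)\,(EV^2+E_0V^2)\le Ch^2(\ti)(\Lambda+\Lambda^2).
\]
This proves (b).

For (c), let $t_*\to\infty$ and $\Lambda\to\infty$, and fix $\epsilon>0$. If $\sum_ka_k^2W_k^2<\epsilon^2\Lambda/2$, then $\sum_ka_k^21_{\{|W_k|\le\epsilon\}}>\Lambda/2$. By (\ref{eq:anti}) and Markov's inequality, this eventually has probability at most $C\epsilon$. By (\ref{eq:V}), $V'/\Lambda\to0$ in probability. Therefore
\[
P(V>\epsilon^2\Lambda/4)\ge1-C\epsilon-o(1),
\]
whereas $P_0(V>\epsilon^2\Lambda/4)\to0$ by (\ref{eq:null}). As $\epsilon$ is arbitrary, $d(\ti)\to1$.
\end{proof}

\subsection{The thresholds}
\begin{corollary}\label{cor:finite}
Assume (i)--(iii). Let $m$ and $\ti=(t_1,\ldots,t_m)$ depend on $t$, and let $t\to\infty$.
\begin{description}
\item{(a)} If $t_i\ge t$ for all $i$ and $m=o(t^{1/2})$, then $d(\ti)\to0$. If $t_i=t$ for all $i$, the condition $m=o(t^{1/2})$ is also necessary.
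\item{(b)} If the $t_i$ lie in $[t/2,t]$ and are at least $t/(4m)$ apart, and $m=o(t^{3/4})$, then $d(\ti)\to0$.
\item{(c)} Let the $t_i\le t$ be arbitrary, subject to $t_*\to\infty$. If $d(\ti)\to0$, then $m=o(t^{3/4})$. If $m/t^{3/4}\to\infty$, then $d(\ti)\to1$.
\end{description}
\end{corollary}

\begin{proof}
In (a), $\Lambda\le m^2/\lfloor\sqrt t\rfloor^2$, with equality when all the times equal $t$. In (b), $m_k\le1+Cm/\sqrt t$, so that $\Lambda\le C(m/t+m^2/t^{3/2})$. In (c), the Cauchy--Schwarz inequality gives
\[
m^2\le\Lambda\sum_{k\le\sqrt t}k^2\le\Lambda t^{3/2}.
\]
In each case the claim follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:infinite}
Assume (i)--(iii), and let $\al=(\alpha_i)_{i\ge1}$ satisfy $1\le\alpha_i\to\infty$. If $\Lambda(\al)<\infty$, then $d(t\al)=O(t^{-1/2})$ as $t\to\infty$. If $\Lambda(\al)=\infty$, then the distribution of $(X_i(\alpha_it))_{i\ge1}$ is singular with respect to $\pi^{\otimes\mathbb N}$ for every $t\ge1$. For $\alpha_i=i^\gamma$ with $\gamma>0$, the first case occurs if and only if $\gamma>4/3$.
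\end{corollary}

\begin{proof}
Let $t\ge1$, and let $m_{kl}$ count the indices with $\lfloor\sqrt{\alpha_i}\rfloor=k$ and $\lfloor\sqrt{\alpha_it}\rfloor=l$. If $m_{kl}>0$, then $k\sqrt t/2\le l\le2k\sqrt t$. Each $l$ occurs with at most two values of $k$, and each $k$ with at most $\sqrt t+2$ values of $l$. Comparing both $\Lambda(\al)$ and $\Lambda(t\al)$ with $\sum_{k,l}m_{kl}^2/k^2$ gives
\[
ct^{-3/2}\Lambda(\al)\le\Lambda(t\al)\le Ct^{-1}\Lambda(\al).
\]
The first assertion follows from Theorem~\ref{thm:main}(a). If $\Lambda(t\al)=\infty$, it remains infinite when the finitely many times below any given level are deleted. Theorem~\ref{thm:main}(c) then gives $d(t\al)=1$.

For $\alpha_i=i^\gamma$, the counts $m_k$ are bounded if $\gamma\ge2$, and are of order $k^{2/\gamma-1}$ if $\gamma<2$. The series $\sum_kk^{4/\gamma-4}$ converges exactly when $\gamma>4/3$.
\end{proof}

The theorem of \cite{jk} puts no restriction on the joint distribution of the cycles. In that generality the exponent $3/4$ is out of reach, and elementary arguments show that the worst case exponent is $1/2$ for light tailed lengths.

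\begin{proposition}\label{prop:general}
Let the vectors $(\kappa^1_n,\ldots,\kappa^m_n)$ be i.i.d.\ in $n$, with an arbitrary joint distribution whose marginals all equal a fixed $Q$. Assume that $Q$ satisfies (i) and that $T$ has a finite exponential moment. Let $t_1,\ldots,t_m\in[t/2,t]$ and $t\to\infty$.
\begin{description}
\item{(a)} There is $A=A(Q)$ such that $d(\ti)\to0$ if the times are at least $A\sqrt{t\log t}$ apart. This allows $m$ of order $\sqrt{t/\log t}$.
\item{(b)} There is such a model, with a common environment satisfying (i) and (iii), in which $d(\ti)\to1$ for every choice of times with $m/\sqrt t\to\infty$. In particular, (ii) cannot be dropped from Theorem~\ref{thm:main}(a).
\end{description}
\end{proposition}

\begin{proof}
(a) Order the times increasingly. Put $\delta=A\sqrt{t\log t}$, $n_i=\lfloor t_i-\delta/2\rfloor$ and $n_i'=\lfloor t_i+\delta/2\rfloor$, so that $n'_i\le n_{i+1}$. For large $A$ and $t$, Bernstein's inequality shows that each of the events $\{S^i_{n'_i}\le t_i\}$ and $\{S^i_{n_i}>t_i-\delta/4\}$ has probability at most $t^{-2}$.

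Let $X'_i$ be a fixed point on the first event and $X_i(t_i)$ otherwise. Then $X_1',\ldots,X_{i-1}'$ are functions of the first $n_i$ cycle vectors. Given these vectors, and off the second event, $X_i(t_i)$ is distributed as $X_1(x)$ for some $x\ge\delta/4$. When the cycle length has a density and an exponential moment, $\Law(X_1(x))$ is within $Ce^{-cx}$ of $\pi$ in total variation \cite[Section VII.2]{a03}. Replacing one coordinate at a time gives $d(\ti)\le m(3t^{-2}+Ce^{-c\delta})\to0$.

(b) Let the $\xi_n$ be uniform on $[0,1]$ and let $X^i_n(\cdot)\equiv\xi_n$. Let the $T^i_n$ be independent standard exponential variables, independent of $\xi$. Under $\pi^{\otimes m}$ no two coordinates are equal. So it suffices to show that, with probability tending to one, two of the independent Poisson variables $N^i(t_i)$ coincide.

Put $w_n=\sum_iP(N^i(t_i)=n)$ and $\Sigma=\sum_nw_n^2$. Since $\sum_{n\le2t}w_n\ge m/2$, we have $\Sigma\ge cm^2/t\to\infty$. Also $P(N^i(t_i)=n)\le C/\sqrt t$. The number of ordered pairs $i\ne j$ with $N^i(t_i)=N^j(t_j)$ therefore has mean at least $\Sigma-Cm/\sqrt t\ge\Sigma-C\sqrt\Sigma$. Its variance is at most $2\Sigma+4\sum_nw_n^3\le2\Sigma+4\Sigma^{3/2}$. Chebyshev's inequality completes the proof.
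\end{proof}

\section{The three models revisited}\label{sec:models}
The environment is finite in all three models, so (ii) holds. We check (i) and (iii), taking the mean cycle length as the unit of time. For (iii) we use the fact that the distribution of a positive random variable $Y$ with finite mean is determined by its equilibrium density $P(Y>x)/EY$.

\subsection{Queues with correlated vacations}
Let $J(s)$ be the work that arrives at a queue during $[0,s]$, and let $f_U$ be the unconditional density of a vacation. The cycle length is the first time that $s-J(s)$ reaches the length of the vacation. Its variance is finite, since the service times and the vacations have finite variances. For the first passage time $\tau_x$ to $x>0$, Kendall's identity \cite{bb01} reads
\[
P(\tau_x\in ds)\,dx=\frac xs\,P(s-J(s)\in dx)\,ds.
\]
The cycle length thus has density $E[(1-J(s)/s)^+f_U(s-J(s))]\le\|f_U\|_\infty$, and (i) holds.

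By the decomposition in \cite{kw91}, $\pi_z$ is the convolution of the ordinary stationary M/G/1 workload distribution with the equilibrium distribution of a vacation in environment $z$. Taking Laplace transforms shows that different vacation distributions give different $\pi_z$, so (iii) holds. By Corollary~\ref{cor:finite}(a), the workloads of Subsection~\ref{sec:queues} approach product form in total variation if and only if $m=o(t^{1/2})$.

\subsection{Status updates with different rates}
Take $X^i_n(s)=s$. The age of source $i$ at time $t$ is then $\mu_iX_i(t/\mu_i)$, and the factors $\mu_i$ do not affect total variation. Assumption (i) is immediate. The distribution $\pi_z$ is the equilibrium distribution of $F_z$, so (iii) holds.

With $\mu_i=1+i/m$, the times $t/\mu_i$ lie in $[t/2,t]$ and are at least $t/(4m)$ apart. By Corollary~\ref{cor:finite}(b), any $m=o(t^{3/4})$ sources approach product form. By Corollary~\ref{cor:finite}(c), no choice of the means in Subsection~\ref{sec:updates} does better, however weak the (fixed) modulation is.

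\subsection{Infinitely many clearing processes}
Again (i) is immediate. If $\psi$ is the Laplace exponent of the subordinator, then $\pi_z$ has Laplace transform $Ee^{-\psi(\theta)\beta_z}$, where $\beta_z$ has the equilibrium distribution of $F_z$. The range of $\psi$ contains an interval, so $\pi_z$ determines $F_z$ and (iii) holds. By Corollary~\ref{cor:infinite}, the sequence of Subsection~\ref{sec:clearing} approaches product form in total variation when $\gamma>4/3$. When $\gamma\le4/3$ it is singular with respect to the product distribution for every $t\ge1$, although each of its finite subfamilies is asymptotically independent.

\begin{remark}
The lower bounds are caused by dependence, and not by slow convergence of the marginals: Theorem~\ref{thm:main} remains true when the comparison is with the product of the distributions $\Law(X_i(t_i))$. Indeed, by part (a) for single processes and the subadditivity of $h^2$ over products, this product is within $C\Lambda^{1/2}$ of $\pi^{\otimes m}$ in Hellinger distance. Moreover, (\ref{eq:basic}), (\ref{eq:H}) and (\ref{eq:eps}) give $|EH(t)|\le Ct^{-1/2}$. Under this product, $V$ therefore has mean $O(\Lambda t_*^{-1/2})$ and, by the computation leading to (\ref{eq:var}), variance $O(\Lambda+\Lambda^{3/2})$. These estimates can replace (\ref{eq:null}) in the proofs of (b) and (c).
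\end{remark}

\begin{remark}
We end with the limits of these results. The processes have the same cycle distribution up to a change of time scale, infinite variance is not treated, and Proposition~\ref{prop:general} leaves a gap of order $\sqrt{\log t}$. Also, the barrier $t^{3/4}$ need not hold when the cycles are completely dependent, a case excluded by (i) and (ii). If every $X_i(\cdot)$ is the age process of the same unit rate Poisson process, and the times in $[t/2,t]$ are $2\log t$ apart, then the ages truncated at $2\log t$ are independent and $d(\ti)\le2mt^{-2}$. In that example $m$ can be of order $t/\log t$.
\end{remark}

\end{document}
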